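# Relay Node Placement with a Lifetime Guarantee: A Bicriteria Approximation Scheme for Long-Range Relays

Claude

*Autonomous unpublished manuscript*

## Abstract

Relay nodes are added to a wireless sensor network to make it live longer, yet the standard placement problems ask only for connectivity. In the single-tiered problem a sensor may forward any amount of data, and in the two-tiered problem it may forward none. We let the batteries decide how much a sensor may forward. Sensors in the plane have a common range $r$ and arbitrary batteries and data rates, and data may be split among multi-hop routes. We seek the fewest relays with which the network reaches a prescribed lifetime.

Suppose first that the relay range $R$ is long enough for all relays to reach one another. For every fixed $\epsilon>0$, we give a randomized polynomial time algorithm that uses at most $1+\epsilon$ times the optimal number of relays and attains a $1/(1+\epsilon)$ fraction of the lifetime. Neither relaxation can be dropped unless NP-hard problems become tractable. For arbitrary $R\ge r$, with the same loss in lifetime, we connect the relays at an additive cost that does not depend on the batteries. If every sensor is also required to lie within distance $R$ of a relay, we obtain the ratio $3+\epsilon$.

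## 1. Introduction

In a wireless sensor network, battery-powered *sensor nodes* pass their data, often through one another, to more powerful *relay nodes*. Forwarding costs energy. A placement of relays can therefore be connected and still short-lived, because one sensor carries the traffic of many. A designer needs to know how many relays are required for the network to last a given time, and where to put them.

### A. Earlier work on relay placement and lifetime

Lloyd and Xue [13] considered sensors of range $r$ and relays of range $R\ge r$. They gave a 7-approximation for the *single-tiered* problem, in which paths may pass through sensors. They also gave a $(5+\epsilon)$-approximation for the *two-tiered* problem, in which they may not. Efrat et al. [5] improved the first ratio to 3.11 and gave a polynomial time approximation scheme (PTAS) for the second problem. Lifetime motivates both problems but appears in neither.

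Less is known when lifetime is part of the problem. Bogdanov, Maneva and Riesenfeld [3] studied the positioning of several data-collecting stations in a multi-hop network. They showed that a given layout can be evaluated by maximum flow, proved that finding the best layout is NP-complete, and tested heuristics. Hou et al. [10] gave a heuristic for joint relay placement and energy provisioning. Algorithms with guarantees are known for one station [2], and the scheme of Shi, Hou and Efrat [18] for variable transmission power is polynomial only for a fixed number of stations.

The closest graph problem is simultaneous source location, studied by Andreev et al. [1]. They gave algorithms for trees and graphs of bounded treewidth, and an algorithm for undirected graphs that exceeds capacities by a polylogarithmic factor. The greedy algorithm for submodular cover [20] gives a ratio logarithmic in the total (integral) data rate. We know of no approximation scheme for multi-hop sensor networks with an unbounded number of relays.

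### B. The problems we study

We give each sensor a data rate and a *capacity*, the rate at which it can transmit for the whole target lifetime. Our results are as follows.

- **Long-range relays.** Suppose that $R$ is at least $2r$ plus the diameter of the sensor set. For fixed $\epsilon>0$, a randomized polynomial time algorithm finds at most $(1+\epsilon)\mathrm{OPT}$ relays that attain a $1/(1+\epsilon)$ fraction of the target lifetime (Theorem 3.1). No assumption is made on sensor density, batteries, rates or route lengths.
- **Both relaxations are needed.** With the full lifetime, a ratio of $a\ln n$ is NP-hard for some constant $a>0$, where $n$ is the number of sensors and numbers are given in binary. With only $\mathrm{OPT}$ relays, any fixed fraction of the lifetime is NP-hard (Theorem 2.1).
- **Arbitrary $R\ge r$.** With the same loss in lifetime, we find a connected placement of size $(1+\epsilon)\mathrm{OPT}+O(m_R)$. Here $m_R$ is the least size of a connected relay set that comes within distance $R$ of every sensor. If solutions are required to come that close to every sensor, we obtain the ratio $3+\epsilon$ (Theorem 4.1).

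Our scheme is a local search. Such schemes usually rest on a planar exchange graph between two solutions [4], [17]. Here the routes along which two solutions exchange traffic can cross, and the hardness result exploits these crossings. We show that a little spare capacity tames them. Routes with few crossings can be cut into small groups. On routes with many crossings, the effects of independent swaps cancel, simultaneously for all relevant cuts. A smoothed objective, of the kind used by Filmus and Ward [7] for submodular maximization, then allows single swaps to detect the improvement.

Section 2 defines the problem and proves the hardness results. Section 3 presents the scheme, Section 4 treats arbitrary relay ranges, and Section 5 concludes.

## 2. Problem Formulations and Background

### A. Relay node terminology

We are given ranges $R\ge r>0$ and a set $\mathcal X$ of $n$ sensors in the plane. Sensor $x$ has a rate $g(x)\ge0$ and a capacity $c(x)\ge g(x)$. The capacity is its battery divided by the product of the target lifetime and the energy spent per unit sent. We write $g(U)=\sum_{x\in U}g(x)$, and similarly for other functions, and we assume $g(\mathcal X)>0$. A *placement* is a finite multiset of relay positions. A relay *covers* the sensors within distance $r$ of it.

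**Definition 2.1 (Routings).** A *routing* into a placement $Y$ is a fractional flow in which each sensor $x$ sends out $g(x)$ plus all that it receives. It may send to sensors and relays within distance $r$, and relays absorb what they receive. The amount sent by $x$ is its *load*. The placement is *$\lambda$-feasible* if it has a routing in which every load is at most $\lambda c(x)$. □

Thus a $\lambda$-feasible placement attains a $1/\lambda$ fraction of the target lifetime.

**Definition 2.2 (Lifetime Relay Node Placement).** A placement is *connected* if joining relays at distance at most $R$ gives a connected graph. The problem LRNP seeks a connected 1-feasible placement of minimum size, denoted OPT. An instance is *long-range* if $R\ge 2r+\operatorname{diam}(\mathcal X)$. □

If $c=g>0$, no sensor can forward, and LRNP is the two-tiered problem. If all rates are positive and capacities are unlimited, long-range LRNP is the long-range single-tiered problem, apart from the trivial case of already connected sensors.

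Throughout, **$k$ denotes the minimum size of a 1-feasible placement**, connected or not. In a long-range instance, any two relays that cover sensors are adjacent, so $\mathrm{OPT}=k$.

As for disk cover [9], one can list $O(n^2)$ *sites* such that the sensors covered from any point are all covered from some site. We compute with coordinates in the real RAM model.

### B. Flow preliminaries

Fix capacities $u\ge g$. Represent sensor $x$ by an arc $(x^-,x^+)$ of capacity $u(x)$, with supply $g(x)$ at $x^-$. Add an uncapacitated arc $(x^+,z^-)$ for distinct sensors $x,z$ within distance $r$. A *collector* is a sink node with an uncapacitated arc from $x^+$ for each sensor $x$ that it covers. Relays are collectors.

For a set $W$ of collectors, the *deficiency* $\operatorname{def}(W)$ is $g(\mathcal X)$ minus the maximum flow into $W$. For $U\subseteq\mathcal X$, let $\partial U$ consist of the sensors outside $U$ that are within distance $r$ of $U$, and put
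$$f(U)=g(U\cup\partial U)-u(\partial U).$$
Let $S(U)$ consist of the nodes $x^+$ with $x\in U$, the nodes $x^-$ with $x\in U\cup\partial U$, and the collectors that cover a sensor of $U$.

We use four standard facts about routings with loads at most $u$.

**(F1)** The difference $\phi'-\phi$ of two routings decomposes into cycles and simple paths that follow its sign on every arc. The paths run from collectors that receive less under $\phi'$ to collectors that receive more. The amount on a path $P$ is its *width* $w_P$. Adding any of these paths and cycles to $\phi$ gives a routing that lies between $\phi$ and $\phi'$ on every arc. The paths through any one node $x^-$ or $x^+$ have total width at most $2u(x)$.

**(F2)** The function $\operatorname{def}$ is nonincreasing and supermodular [16]. If a routing into disjoint sets $W$ and $W'$ has no residual path from $W'$ to $W$, then $W'$ receives exactly $\operatorname{def}(W)$.

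**(F3)** By the max-flow min-cut theorem, $\operatorname{def}(W)$ is the maximum of $f(U)$ over the sets $U$ that contain no sensor covered by $W$.

**(F4)** By flow conservation, for every routing, $f(U)$ equals the amount received by the collectors in $S(U)$ minus the residual capacity leaving $S(U)$.

### C. The complexity of LRNP

**Theorem 2.1.** The following tasks are NP-hard on long-range instances.

1. Finding a 1-feasible placement of size at most $a\ln n\cdot k$, for some constant $a>0$, when rates and capacities are nonnegative integers given in binary.
2. Finding a $\lambda$-feasible placement of size at most $k$, for any fixed $\lambda\ge1$. □

**PROOF.** Let $r=1$. For 1), we reduce from set cover, which is NP-hard to approximate within some constant times the logarithm of the instance size [15]. Let the elements be $1,\dots,m$, and let element $e$ lie in $d_e\ge1$ sets. Number the $K$ element-set incidences so that those of each set are consecutive. Put $\omega_e=(K+1)^e$. Unless stated otherwise, a sensor has rate 0 and capacity $g(\mathcal X)$.

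- *Row* $e$ has sensors at $(z+\frac12,-2e)$ for $z=0,\dots,3K$.
- The *outlet* of row $e$ is at $(-\frac12,-2e)$ and has capacity $d_e\omega_e-1$.
- The *drain* has sensors at $(-\frac32,z)$ for $z=-2m,\dots,-2$.
- Incidence number $j$, with element $e$, gives a *column* of $e$. For each $e'=e,\dots,m$, it has a *gate* at $(3j,-2e')$ of capacity $\omega_e$, and a *source* at $(3j,-2e'-1)$ with rate and capacity $\omega_e$.
- Each set has a *hub*, with sensors at the integer points of the line $y=-2m-2$ from its first column to its last.

Given a cover, put one relay on the drain and one on each chosen hub. For each element, pick one column that leads to a chosen hub, and let its sources send downward. All other sources send upward. Each gate passes what it receives to the row on which it lies. Row $e$ then receives at most $(d_e-1)\omega_e+K\omega_{e-1}\le d_e\omega_e-1$, which its outlet passes to the drain. So $k$ exceeds the optimal cover size by at most one.

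Conversely, let $U_e$ consist of row $e$, all gates on that row, the sources in the columns of $e$, and the hubs of the sets containing $e$. Then $\partial U_e$ consists of the outlet, the lower gates in the columns of $e$, and some sources of other elements. With $u=c$, those sources contribute nothing to $f$, and each column of $e$ contributes $\omega_e$. Hence $f(U_e)=1$. By (F3), a 1-feasible placement $Y$ covers a sensor of every $U_e$. One relay reaches at most two rows, one column and one hub. So $Y$ yields a cover with at most $4|Y|$ sets, which proves 1).

For 2), we reduce from vertex cover in planar graphs of maximum degree three [8]. Take an orthogonal grid drawing of polynomial size [19] and scale it by 5. Put a sensor of rate 1 and capacity $n$ at every integer point of every edge, other than its end vertices. The edges are now the components of the sensor network. For every $\lambda\ge1$, a placement is therefore $\lambda$-feasible exactly when it covers a sensor of each edge. A relay at a vertex reaches all edges at that vertex, and the edges reached by any one relay share a vertex. Thus a $\lambda$-feasible placement of size $k$ yields a minimum vertex cover. ■

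## 3. Long-Range Relay Node Placement

### A. The algorithm

The algorithm starts from a placement that is too large by a constant factor. It charges *rent* for the continued use of that placement, and searches for a set of new relays that minimizes size plus rent.

Divide the disk of radius $r$ around a relay into six sectors of $60^\circ$. An *anchor* is a collector that covers only the sensors in one such sector. Any two sensors covered by an anchor are within distance $r$ of each other.

A $\lambda$-feasible placement $Y_0$ gives a set $A$ of at most $6|Y_0|$ anchors and a routing $\phi$ into $A$ with loads at most $\lambda c$. Let anchor $a$ receive $\tau_a$, and discard it if $\tau_a=0$. Its *level* is $i(a)=\lceil\log_2\tau_a\rceil$. Let $I$ be the set of levels that occur. For $i\in I$, put
$$A_i=\{a:i(a)\le i\},\qquad \bar A_i=A\setminus A_i,\qquad D_i=\sum_{a\in A_i}\tau_a .$$
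Given capacities $u=\lambda'c$ with $\lambda'\ge\lambda$, define
$$\operatorname{rent}(Y)=\sum_{i\in I}2^{-i}\operatorname{def}(Y\cup\bar A_i).$$
This function is nonincreasing and supermodular, and it vanishes on 1-feasible placements. Summing a geometric series for each anchor gives
$$\operatorname{rent}(\emptyset)\le\sum_{i\in I}2^{-i}D_i\le2|A|.\tag{3.1}$$

Fix $\epsilon\in(0,1]$, and put $s=\epsilon/8$ and $M=48/\epsilon$. Two further constants depend only on $\epsilon$ and are chosen below: a small $\eta$, with $1/\eta$ an integer, and a large integer $q^*$.

Let $Y^p$ be obtained from $Y$ by letting each element *survive* independently with probability $p$. Draw $p$ as the maximum of $1/\eta$ independent uniform numbers in $[0,1]$. Its density is proportional to $p^{1/\eta-1}$, and $\mathbf E[1-p]<\eta$. Define
$$F(Y)=\mathbf E\,\operatorname{rent}(Y^p),\qquad \Phi(Y)=|Y|+M\,F(Y).$$
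Then $F\ge\operatorname{rent}$, and $F$ is also nonincreasing and supermodular.

---

**Algorithm 1** Smoothed local search

INPUT: Sensors $\mathcal X$, range $r$, rates $g$, capacities $c$, and $\epsilon\in(0,1]$.

OUTPUT: A $(1+\epsilon)$-feasible placement.

step_1 Compute a $(1+s)$-feasible placement by Lemma 3.2. Form $A$ and $\phi$ from it, and set $u=(1+2s)c$.

step_2 Set $Y=\emptyset$. A *swap* deletes at most $q^*$ elements of $Y$ and adds at most $q^*$ sites.

step_3 Estimate the value of $\Phi$ at $Y$, and after every possible swap, to within $\eta/8$ by sampling. If some swap lowers the estimate by at least $\eta/2$, apply it and repeat this step. Apply at most $8M|A|/\eta$ swaps in all.

step_4 Apply Lemma 3.1 to $Y$ with $\zeta=2/M$, and output the result.

---

**Theorem 3.1.** For every fixed $\epsilon\in(0,1]$, Algorithm 1 runs in polynomial time and returns a $(1+\epsilon)$-feasible placement. With probability at least $1/2$, its size is at most $(1+\epsilon)k$. □

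The proof takes five lemmas. The first two justify step_4 and step_1.

### B. Rounding and the starting placement

**Lemma 3.1.** Given $Y$ and $0<\zeta\le1/2$, one can find in polynomial time a $(1+8\zeta)\lambda'$-feasible placement of size at most $|Y|+2\operatorname{rent}(Y)/\zeta$. □

**PROOF.** Compute a maximum flow into $Y$. Then admit the anchors in order of decreasing level, augmenting to a maximum flow after each level. Augmentation never lowers the amount received by a collector. We therefore end with a routing $\phi'$ in which, for every $i$, the set $A_i$ receives $\operatorname{def}(Y\cup\bar A_i)$. If anchor $a$ receives $\tau'_a$, then
$$\operatorname{rent}(Y)\ge\sum_a2^{-i(a)}\tau'_a\ge\sum_a\frac{\tau'_a}{2\tau_a}.$$
Keep the anchors with $\tau'_a>\zeta\tau_a$. There are at most $2\operatorname{rent}(Y)/\zeta$ of them. Output $Y$ together with their relays.

Let $a$ be any other anchor. The paths of $\phi'-\phi$ that start at $a$ have total width at least $(1-\zeta)\tau_a$. Each ends in $Y$ or at a kept anchor. Consecutive sensors on a path are within distance $r$, even where the path passes through an anchor.

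The sensors that sent data to $a$ now send them to the first sensors of these paths, which lie in the same sector. The data are forwarded along the paths in proportion to their widths. Each path carries at most $\zeta/(1-\zeta)\le2\zeta$ times its width. By (F1), the load of a sensor $x$ grows by at most $8\zeta u(x)$ in total. ■

**Lemma 3.2.** For $0<s\le1$, a $(1+s)$-feasible placement of size $O(k\log(2/s))$ can be found in polynomial time. □

**PROOF.** We may assume that $k$ is known, by trying all values and keeping the smallest output. Start with a relay at every sensor, which is 1-feasible.

Suppose that the current placement is $\lambda$-feasible and has size at most $\alpha k$. Define the rent from it with $\lambda'=\lambda$, and put $\zeta=s/(32\alpha)$. Starting from $Y=\emptyset$, add $\lceil k\ln(24\alpha/\zeta)\rceil$ sites greedily, each time minimizing the rent. Some $k$ sites have rent zero, so by supermodularity each step multiplies the rent by at most $1-1/k$. By (3.1), the final rent is at most $\zeta k/2$. Lemma 3.1 gives a $(1+8\zeta)\lambda$-feasible placement of size at most $\alpha'k$, where
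$$\alpha'=2+\lceil\ln(768\alpha^2/s)\rceil .$$

Perform such rounds as long as $\alpha'\le\alpha/2$. At the end, $\alpha=O(\log(2/s))$. The values of $\zeta$ at least double from round to round, so their sum is at most $s/16$. The final $\lambda$ is at most $e^{s/2}\le1+s$. ■

From now on, $A$, $\phi$ and $u$ are those of step_1. By Lemma 3.2, there is $C=C(\epsilon)\ge1$ such that $N:=Ck\ge2|A|$. All constants hidden in $O(\cdot)$ below are absolute. We put $\kappa=\eta^2/4$.

### C. Exchange paths

Fix a multiset $Y$ of sites with $|Y|\le MN$. Fix also a 1-feasible set $B$ of $k$ sites, regarded as disjoint from $Y$. The constructions in this subsection are used only in the analysis.

**Routings.** For each $i\in I$, we define routings with loads at most $u$.

- Take a routing into $B$ with loads at most $c$, and decompose its difference from $\phi$. Add to $\phi$ the paths that start in $A_i$, and call the result $\phi_i^B$. It gives nothing to $A_i$ and gives $\tau_a$ to each $a\in\bar A_i$. Let it give $\ell_i(b)$ to $b\in B$. These amounts sum to $D_i$.
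- Starting from $\phi$, push flow along residual paths from $A_i$ to $Y\cup\bar A_i$ until none is left. Call the result $\phi_i^Y$, and let it give $\ell_i(y)$ to $y\in Y$. These amounts sum to at most $D_i$.
- For $Y'\subseteq Y$, undo the paths of $\phi_i^Y-\phi$ that end in $Y\setminus Y'$. Then push again from $A_i$ to $Y'\cup\bar A_i$ until no residual path is left. Call the result $\phi_i^{Y'}$.

By (F2), $\phi_i^{Y'}$ gives exactly $\operatorname{def}(Y'\cup\bar A_i)$ to $A_i$. Since deficiency is nonincreasing, the amount pushed again is at most $\ell_i(Y\setminus Y')$.

**Paths.** A *scenario* is a possible value of $(Y\cup B)^p$. For a scenario with survivors $Y'$ in $Y$, decompose $\phi_i^B-\phi_i^{Y'}$ by (F1). We call the resulting paths the *paths of level $i$* of that scenario. They start in $Y'$, $A_i$ or $\bar A_i$, and they all end in $B$. Those ending at $b$ have total width $\ell_i(b)$. Paths from different levels or scenarios are regarded as distinct.

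The *mass* of a path $P$ of level $i$ is $m_P=2^{-i}w_P$. Its *weight* $\mu_P$ is $m_P$ times the probability of its scenario. By (3.1), the total mass in each scenario is at most $N$, and so is the total weight.

Call a path of level $i$ *faulty* if its end in $B$ does not survive, or if it starts at some $y\in Y'$ that receives more than $2\ell_i(y)$. Paths of the first kind have total weight at most $\eta N$. The width of those of the second kind is at most twice the amount pushed again, so their total weight is at most $2\eta N$.

An *exchange path* is a path that starts in $Y$ and is not faulty. For $v\in Y\cup B$, put $\ell(v)=\sum_i2^{-i}\ell_i(v)$. Then $\sum_v\ell(v)\le2N$, and
$$\text{in every scenario, the exchange paths at } v \text{ have total mass at most } 2\ell(v).\tag{3.2}$$

**Patches.** A *patch* is a closed disk of radius $r/2$ centered at a point of the square grid of spacing $r/5$. Sensors in a common patch are within distance $r$, and every point lies in at least one and at most 36 patches. A path *meets* a patch if it has a sensor there. Two paths *touch* if they meet a common patch.

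If two segments of length at most $r$ intersect, then some patch contains an endpoint of each. Indeed, they are the diagonals of a possibly degenerate quadrilateral. One of its angles is at least $90^\circ$, so one of its sides has length at most $r/\sqrt2$. The grid point nearest the midpoint of this side is within $r/(2\sqrt2)+r/(5\sqrt2)<r/2$ of both its ends.

**Light and heavy paths.** Repeatedly choose a patch that maximizes the total weight of the unlabeled exchange paths meeting it, and label these paths with that total. The labels are nonincreasing. The *rank* of an exchange path is the maximum of its label and the values of $\ell$ at its two ends.

Given thresholds $h<H$, call an exchange path *light* if its rank is at most $h$, and *heavy* if its rank exceeds $H$. By construction,
$$\text{the light paths meeting any one patch have total weight at most } h.\tag{3.3}$$

At most $N/H$ patches were chosen with a total above $H$. For each of them, take nine sites that together cover all sensors within $3r/2$ of its center. Take also a new copy of each $v\in Y\cup B$ with $\ell(v)>H$. These *guards* form a multiset $Z$ with $|Z|\le11N/H$. On a path, every node $x^-$ is followed by a node $z^+$ with $z$ within distance $r$ of $x$. Hence every heavy path contains a node $z^+$ such that $z$ is covered by a guard. We fix one such guard for each heavy path.

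**Near and far paths.** For a light path $P$ of level $i$, let $\deg(P)$ be the total weight of the light paths of level at least $i$, from all scenarios, that touch $P$. Given thresholds $t<T$, call $P$ *near* if $\deg(P)\le t$, and *far* if $\deg(P)>T$.

The next lemma adapts the method of Kolman and Matoušek [11] to weighted families of curves.

**Lemma 3.3.** There is an integer $q=q(h,t,\epsilon)$ and a partition of $Y\cup B$ into *pieces* of size at most $q$ such that the near paths joining different pieces have total weight at most $\eta N$. □

**PROOF.** Draw each near path as a polygonal curve from its start, through its sensors, to its end. If two such curves intersect, then either the paths touch, or one of them has a sensor within distance $2r$ of an end of the other. Charge a pair of the first kind to a path of the lower level. Charge a pair of the second kind to the path whose end is involved. By (3.3), the partners charged to any one path have total weight $t+O(h)$.

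Let $V\subseteq Y\cup B$ have $m\ge5$ elements. Consider the undirected multigraph on $V$ whose edges are the near paths with both ends in $V$, with capacities $\mu$. Its total capacity is at most $2hm$, by (3.2). Therefore
$$\sum_{(P,Q)\text{ intersecting}}\mu_P\mu_Q\le\Delta m,\qquad\text{where }\Delta=O(h(t+h)).$$
The sum includes the pairs with $P=Q$.

Let $\psi$ be the largest amount that can be routed simultaneously between all pairs of $V$. If $\psi>0$, choose one route for each pair, independently, with probability proportional to its flow. The expected number of routes that use $P$ is at most $\mu_P/\psi$. So the expected number of intersecting pairs of distinct routes is at most $\Delta m/\psi^2$.

Every continuous map of $K_5$ into the plane makes two disjoint edges intersect (the van Kampen–Flores theorem; see [14]). Hence at least $\binom m5/(m-4)=\Omega(m^4)$ pairs of routes always intersect. It follows that $\psi=O(\sqrt{\Delta m}/m^2)$.

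By the theorem of Leighton and Rao [12], $V$ has a cut $(V_1,V_2)$ of capacity at most
$$O(\log m)\,\psi\,|V_1||V_2|=O\!\left(\frac{\sqrt\Delta\,\log m}{\sqrt m}\right)\min(|V_1|,|V_2|).$$
Split $Y\cup B$ recursively by such cuts until all parts have size at most $q$. Charge each cut equally to the elements of its smaller side. Whenever an element is charged, the size of its part at least halves. Its total charge is therefore $O(\sqrt\Delta\log q/\sqrt q)$, which is at most $\eta/(M+1)$ for large $q$. There are at most $(M+1)N$ elements. ■

**Choice of thresholds.** Given $h$ and $t$, take $q$ from Lemma 3.3 and put
$$\theta=\kappa^q,\qquad\delta=s\theta\eta,\qquad T(h,t)=\max\{t+1,\lceil qh/\delta^3\rceil\}.$$
For a given $h$, let $t_0=1$ and $t_{j+1}=T(h,t_j)$ for $j<1/\eta$. Let $H(h)$ be an integer greater than $h$ that is at least $11/(\theta\eta)$ for each of the pairs $(h,t_j)$. Finally, let $h_0=1$ and $h_{j+1}=H(h_j)$ for $j<1/\eta$. We define $q^*$ to be the largest $q$ arising from these finitely many pairs. It depends only on $\epsilon$.

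By the pigeonhole principle, we can choose $h=h_j$ and $H=H(h)$ so that the exchange paths that are neither light nor heavy have total weight at most $\eta N$. We can then choose $t=t_{j'}$ and $T=T(h,t)$ so that the light paths that are neither near nor far have total weight at most $\eta N$. Fix these thresholds and the corresponding pieces. Note that $|Z|\le\theta\eta N$.

### D. Many swaps at random

Select each piece independently with probability $\theta$, and let $J$ be the set of selected pieces. Let $Y_J$ consist of the elements of $Y$ in unselected pieces and the elements of $B$ in selected pieces.

**Lemma 3.4.** $\mathbf E_J\,F(Y_J\cup Z)\le(1-\theta)F(Y)+O(\theta\eta N)$. □

**PROOF.** Draw the survivors of $Y\cup B\cup Z$ with a common $p$, independently of $J$. This determines a scenario, with survivors $Y'$ in $Y$. Fix $i\in I$, and put $N_i=2^{-i}D_i$. Let $W$ consist of $\bar A_i$ and the survivors of $Y_J\cup Z$. We must bound the expectation of $\sum_i2^{-i}\operatorname{def}(W)$.

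Let $U$ attain $\operatorname{def}(W)$ in (F3), and put $S=S(U)$. No collector of $W$ lies in $S$. The set $U$ depends on all the random choices.

*Step 1: the boundary of $U$ is small.* Apply (F4) to $\phi$. The anchors in $S$ receive at most $D_i$, and each sensor $x\in\partial U$ has unused capacity at least $s\,c(x)$. So $0\le f(U)\le D_i-s\,c(\partial U)$. Since $u\le3c$ and $g(U)\le f(U)+u(\partial U)$, we get
$$u(\partial U)\le3D_i/s,\qquad g(U)\le4D_i/s.\tag{3.4}$$
For any path $Q$, let $\nu_Q$ count its nodes that belong to sensors of $\partial U$. By (F1), the paths of any one scenario and any one level satisfy
$$\sum_Qw_Q\nu_Q\le4u(\partial U)\le12D_i/s.\tag{3.5}$$

*Step 2: a bound in terms of paths.* Below, $P$ ranges over the paths of level $i$ of the drawn scenario. Put
$$e_P=[P\text{ starts in }S]-(\text{number of times }P\text{ leaves }S),$$
where brackets denote an indicator. Apply (F4) to $\phi_i^{Y'}$. Everything that this routing gives to collectors in $S$ is carried away by paths starting there. A path uses residual capacity each time it leaves $S$. Hence
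$$2^{-i}\operatorname{def}(W)\le\sum_Pm_Pe_P.\tag{3.6}$$
We always have $e_P\le1$, with equality only if $P$ lies entirely in $S$. If both ends of $P$ are outside $S$ and some node of $P$ is in $S$, then $e_P\le-1$.

Let $\xi'_P$ indicate that the end of $P$ is in a selected piece. If $P$ starts in $Y'$, let $\xi_P$ indicate the same for its start.

*Step 3: paths that are not far.* There are four cases.

- If $P$ starts in $\bar A_i$, then $e_P\le0$.
- If $P$ starts in $A_i$, then $e_P\le1-\xi'_P$, unless $P$ is faulty, in which case $e_P\le1$. Over all levels, these paths have total mass $\operatorname{rent}(Y')$. Their expected contribution is at most $(1-\theta)F(Y)+3\theta\eta N$.
- If $P$ is near and has both ends in one piece, then one of its ends is in $W$. If $P$ is heavy and its guard survives, then it has a node $z^+$ outside $S$. In both cases $e_P\le0$.
- Every other path that is not far starts in $Y'$, and so $e_P\le\xi_P$. Such a path is faulty, lies between two thresholds, is near and joins different pieces, or is heavy and has lost its guard. Given $p$ and the scenario, a guard is lost with probability $1-p$. So these paths have expected total mass $O(\eta N)$ over all levels. Their expected contribution is $O(\theta\eta N)$.

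It remains to show that the far paths contribute $O(\theta\eta N_i)$ to (3.6), in expectation over $J$.

*Step 4: testing a far path at its crossings.* From here on, $P$ is far, and $Q$ ranges over the light paths of level at least $i$ from all scenarios. For each touching pair, fix in advance a patch $\pi_{PQ}$ met by both. Let $\chi(\pi)$ indicate that patch $\pi$ contains a sensor of $U$. Since sensors in a patch are within distance $r$,
$$\chi(\pi)=[x\in U]\quad\text{for every sensor }x\in\pi\setminus\partial U.\tag{3.7}$$
Put
$$\beta_P=\frac1{\deg(P)}\sum_{Q\text{ touching }P}\mu_Q\,\chi(\pi_{PQ})\in[0,1].$$

At most $36\nu_P$ patches contain a sensor of $P$ that lies in $\partial U$. By (3.3), they account for at most a fraction $\sigma_P=36h\nu_P/T$ of $\deg(P)$. By (3.7), we have $\beta_P\ge1-\sigma_P$ if $P$ lies entirely in $S$, and $\beta_P\le\sigma_P$ if $P$ avoids $S$. We claim that
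$$e_P\le(\xi_P-\xi'_P)\beta_P+\sigma_P.\tag{3.8}$$

- If $\xi_P=\xi'_P$, then one end of $P$ is in $W$, so $e_P\le0$.
- If $\xi_P=1$ and $\xi'_P=0$, then either $e_P\le0$ or $P$ lies entirely in $S$.
- If $\xi_P=0$ and $\xi'_P=1$, then both ends are in $W$. Either $e_P\le-1$, or $P$ avoids $S$ and $e_P=0$.

This proves (3.8). By (3.5) and $h/T\le\delta$, we have $\sum_Pm_P\sigma_P=O(\delta N_i/s)$. The remaining term is
$$\sum_Pm_P(\xi_P-\xi'_P)\beta_P=\sum_Q\mu_Q\sum_{P\text{ touching }Q}\frac{m_P}{\deg(P)}\,(\xi_P-\xi'_P)\,\chi(\pi_{PQ}).\tag{3.9}$$

*Step 5: the test changes value rarely along $Q$.* Go through the sensor nodes of $Q$ in order, and for each one list the patches that contain its sensor. Order the paths $P$ touching $Q$ by the first occurrence of $\pi_{PQ}$ in this list. Represent them by consecutive intervals of the real line, of lengths $m_P/\deg(P)$. Let $\Xi_Q$ be the step function that equals $\xi_P-\xi'_P$ on the interval of $P$. This layout depends on neither $J$ nor $U$.

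The inner sum in (3.9) is the integral of $\Xi_Q$ over the set where $\chi=1$. Let this set consist of $\rho_Q$ maximal intervals. The path $Q$ can leave $U$ only by entering $\partial U$. By (3.7), a run of ones in its list therefore ends at an entry of a node belonging to $\partial U$, just before such a node, or at the end of the list. Hence
$$\rho_Q\le37\nu_Q+[\text{the last sensor of }Q\text{ is in }U].$$

Consider one scenario and one level $j$. The paths whose last sensor is in $U$ have total width at most the amount that $\phi_j^B$ delivers from $U$ to collectors. That amount is at most $g(U)+u(\partial U)$. So (3.4) and (3.5) give $\sum_Qw_Q\rho_Q=O(D_i/s)$. Multiply by $2^{-j}$, sum over $j\ge i$, and average over scenarios, keeping $U$ fixed. We obtain
$$\sum_Q\mu_Q\rho_Q=O(N_i/s).\tag{3.10}$$

*Step 6: cancellation.* Cut the domain of $\Xi_Q$ into *blocks* of length $\delta$ and a shorter remainder. Every interval consists of whole blocks and at most two further parts, each of length at most $\delta$. Since $|\Xi_Q|\le1$, the sum (3.9) is at most
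$$\sum_Q\mu_Q\sum_{\text{blocks }E\text{ of }Q}\Big|\int_E\Xi_Q\Big|\;+\;2\delta\sum_Q\mu_Q\rho_Q.\tag{3.11}$$
The second term is $O(\delta N_i/s)$ by (3.10). The first term does not involve $U$.

The integral over a block has the form $\sum_j\alpha_j[j\in J]$, where $j$ ranges over the pieces. Here $\sum_j\alpha_j=0$ and $\sum_j|\alpha_j|\le2\delta$. A piece has at most $q$ elements, and far paths are light and have degree above $T$. So (3.2) gives $|\alpha_j|\le2qh/T\le2\delta^3$.

The integral therefore has mean zero and variance at most $\frac14\sum_j\alpha_j^2\le\delta^4$. Its expected absolute value is at most $\delta^2$. By the definition of $\deg(P)$, the lengths of the domains of the $\Xi_Q$, weighted by $\mu_Q$, sum to $\sum_Pm_P\le N_i$. The first term of (3.11) thus has expectation at most $\delta^2N_i/\delta=\delta N_i$.

In all, the far paths contribute $O(\delta N_i/s)=O(\theta\eta N_i)$. Since $\sum_iN_i\le N$, the lemma follows. ■

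### E. One swap at a time

Let piece $j$ consist of $Y_j\subseteq Y$ and $B_j\subseteq B$. Write $G(E\mid V)=F(V)-F(V\cup E)$, and put
$$\mathrm{Loss}=\sum_j\big(F(Y\setminus Y_j)-F(Y)\big),\qquad \mathrm{Gain}=\sum_jG(B_j\mid Y\setminus Y_j).$$

**Lemma 3.5.** If $G(\{z\}\mid Y)\le1$ for every site $z$, then $\mathrm{Gain}\ge\mathrm{Loss}+F(Y)-O(\eta N)$. □

**PROOF.** We first show that smoothing makes gains stable. Let $V$ be a union of sets $Y_j$, and let $E$ be disjoint from $V$. Obtain $V^\circ$ from $V$ by deleting each $Y_j$ independently with probability $\theta$. We claim that
$$\mathbf E\,G(E\mid V^\circ)\le(1+\eta)\,G(E\mid V).\tag{3.12}$$

In $V^{1-\kappa}$, each set $Y_j$ disappears entirely with probability at least $\kappa^q=\theta$. So we can couple the two samples in such a way that $V^{1-\kappa}\subseteq V^\circ$. Put $p'=(1-\kappa)p$. Supermodularity gives
$$\begin{aligned}\mathbf E\,G(E\mid V^\circ)&\le\mathbf E\big[\operatorname{rent}(V^{p'})-\operatorname{rent}(V^{p'}\cup E^{p})\big]\\ &\le(1-\kappa)^{-1}\,\mathbf E\big[\operatorname{rent}(V^{p'})-\operatorname{rent}(V^{p'}\cup E^{p'})\big].\end{aligned}$$
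The second inequality uses the following fact [6]. For a submodular function that vanishes on $\emptyset$, keeping each element of a set with probability $1-\kappa$ keeps at least a $1-\kappa$ fraction of its value in expectation.

The density of $p'$ is at most $(1-\kappa)^{-1/\eta}$ times that of $p$. Moreover, $(1-\kappa)^{-1-1/\eta}\le(1-\eta/2)^{-1}\le1+\eta$. This proves (3.12).

Now let $Y^\circ$ be $Y$ without the selected pieces. By supermodularity,
$$\begin{aligned}F(Y^\circ)&\ge F(Y)+\sum_{j\in J}\big(F(Y\setminus Y_j)-F(Y)\big),\\ F(Y_J\cup Z)&\ge F(Y^\circ)-\sum_{j\in J}G(B_j\mid Y^\circ)-\sum_{z\in Z}G(\{z\}\mid Y^\circ).\end{aligned}$$
Take expectations. Apply (3.12) with $V=Y\setminus Y_j$ after conditioning on $j\in J$, and with $V=Y$ for the guards. This gives
$$\mathbf E\,F(Y_J\cup Z)\ge F(Y)+\theta\,\mathrm{Loss}-\theta(1+\eta)\,\mathrm{Gain}-2|Z|.$$
Compare with Lemma 3.4, use $|Z|\le\theta\eta N$, and divide by $\theta$:
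$$(1+\eta)\,\mathrm{Gain}\ge\mathrm{Loss}+F(Y)-O(\eta N).$$
Finally, $\mathrm{Loss}+F(Y)\le F(\emptyset)\le N$ by supermodularity. So dividing by $1+\eta$ costs only a further $\eta N$. ■

**PROOF OF THEOREM 3.1.** The output is always $\lambda$-feasible for
$$\lambda=(1+16/M)(1+2s)=(1+\epsilon/3)(1+\epsilon/4)\le1+\epsilon.$$

Each value of the rent lies in $[0,2|A|]$ and is computed by polynomially many maximum flows. To sample $Y^p$, put the elements of $Y$ and $1/\eta$ extra tokens in random order, and keep the elements that precede the last token. There are polynomially many swaps to examine. By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability at least $1/2$. Assume that they are.

Each applied swap lowers $\Phi$ by at least $\eta/4$, and $\Phi(\emptyset)\le2M|A|$. So the search ends at a set $Y$ for which no swap lowers $\Phi$ by $\eta$ or more. It satisfies $|Y|\le\Phi(\emptyset)\le MN$. Considering the addition of a single site gives $G(\{z\}\mid Y)\le(1+\eta)/M\le1$. Thus Lemma 3.5 applies.

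Replacing $Y_j$ by $B_j$ is a swap for each of the at most $(M+1)N$ pieces. Summing over the pieces,
$$k-|Y|+M(\mathrm{Loss}-\mathrm{Gain})\ge-\eta(M+1)N.$$
With Lemma 3.5, this yields
$$|Y|+M\,F(Y)\le k+O(\eta MN)=\big(1+O(\eta MC)\big)k.$$
Choose $\eta$ to be a sufficiently small constant multiple of $\epsilon/(MC)$, so that the right side is at most $(1+\epsilon)k$. By Lemma 3.1, the output has size at most $|Y|+M\operatorname{rent}(Y)\le|Y|+M\,F(Y)$. ■

Repeating the algorithm and keeping the smallest output makes the failure probability exponentially small. The running time is $n^{O(q^*)}$ times a polynomial in the input size. Our bound on $q^*$ is a tower of exponentials of height polynomial in $1/\epsilon$, so the theorem determines approximability without giving a practical algorithm.

## 4. Relay Node Placement for Arbitrary Range

When $R$ is small, the relays found by Algorithm 1 must still be connected. Following the two-phase framework of [13], we combine them with the solution of a problem that involves only connectivity.

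Let $m_R$ be the minimum size of a connected placement that has a relay within distance $R$ of every sensor. This is the two-tiered problem with both ranges equal to $R$, so it has a PTAS [5]. The value $m_R$ depends only on $R$ and the sensor positions. It is $O((1+d/R)^2)$ for a sensor set of diameter $d$.

We also consider LRNP *with direct downlink*, in which every sensor must in addition lie within distance $R$ of a relay. This lets the relays send schedules and queries to the sensors in one hop. When $c=g>0$ the requirement holds automatically, so this variant also contains the two-tiered problem.

---

**Algorithm 2** Connecting the relays

INPUT: An instance of LRNP and $\epsilon\in(0,1]$.

OUTPUT: A connected $(1+\epsilon)$-feasible placement.

step_1 Run Algorithm 1 with $\epsilon/3$. Delete the relays that cover no sensor, and call the result $Y$.

step_2 Compute a connected placement $K$ that has a relay within distance $R$ of every sensor and satisfies $|K|\le(1+\epsilon/3)m_R$.

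step_3 For each $y\in Y$, choose one sensor covered by $y$. Let $E_1$ be the set of their positions.

step_4 Let $E_2$ consist of the points of the square grid of spacing $R$ that are within $3R$, in each coordinate, of a point of $K$.

step_5 Output the smaller of $Y\cup K\cup E_1$ and $Y\cup K\cup E_2$.

---

**Theorem 4.1.** Fix $\epsilon\in(0,1]$, and let $R\ge r$ be arbitrary. In time polynomial in the input size and $m_R$, Algorithm 2 returns a connected $(1+\epsilon)$-feasible placement that has a relay within distance $R$ of every sensor. With probability at least $1/2$, its size is

1. at most $(1+\epsilon)\mathrm{OPT}+O(m_R)$, and
2. at most $3+\epsilon$ times the optimum of LRNP with direct downlink. □

**PROOF.** Both candidates contain $Y$ and $K$, so only connectivity and size need proof.

Each $y\in Y$ is within distance $r\le R$ of a point of $E_1$, and each point of $E_1$ is within distance $R$ of $K$. So the first candidate is connected. Its size is at most $2|Y|+|K|$.

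The at most 49 grid points taken around a point $z\in K$ form a connected set, and one of them is within distance $R$ of $z$. Each $y\in Y$ is within distance $2R$ of $K$, so the grid point nearest to $y$ lies in $E_2$. Thus the second candidate is connected. Its size is at most $|Y|+50|K|$.

With probability at least $1/2$, we have $|Y|\le(1+\epsilon/3)k$. Since $k\le\mathrm{OPT}$, the second candidate gives 1). Both $k$ and $m_R$ are lower bounds on the optimum with direct downlink, so the first candidate gives 2). ■

## 5. Conclusions

We have made lifetime an explicit constraint in relay node placement, for sensors with a common range and splittable traffic. For long-range relays, the number of relays and the lifetime can be approximated arbitrarily well together, while insisting on either one exactly makes the other hard to approximate. For arbitrary relay range, the same scheme gives an additive guarantee that is independent of the batteries, and a $(3+\epsilon)$-approximation under direct downlink, each with a loss of $1+\epsilon$ in lifetime.

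We have not obtained a constant ratio for short relay ranges without the downlink requirement. Other open questions are whether the scheme can be made deterministic, whether its exponent can be reduced to a polynomial in $1/\epsilon$, and how far it extends to sensors that vary their transmission power.
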